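\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}

\title{Agnostic $Q$-learning in Deterministic Systems:\\ A Sharp Threshold for the Approximation Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic systems whose optimal $Q$-function is within $\delta$ of a function class of Eluder dimension $d$. Du, Lee, Mahajan and Wang (2020) showed that $O(d)$ trajectories suffice to find an optimal policy when $\delta\le\rho/(6\sqrt{2d})$, where $\rho$ is the optimality gap. We give an algorithm that works for every $\delta<\rho/2$, with sample complexity independent of the horizon and of the number of actions. Together with new lower bounds, this has three consequences.
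\begin{enumerate}
\item There is a sharp threshold at $\delta=\rho/\sqrt{2d}$. If $\delta=K\rho/\sqrt{2d}$, the worst-case sample complexity is $\Theta(d)$ for fixed $K<1$, is $e^{\Theta(d)}$ for fixed $K>1$, and is $K^{\Theta(d)}$ for all $K\ge2$ with $\delta\le\rho/4$.
\item For linear functions in dimension $D$, polynomial sample complexity is possible exactly when $\delta=O(\rho/\sqrt D)$. No logarithmic factor is lost.
\item If no gap is assumed and the horizon $H$ is polynomial in $d$, the best suboptimality attainable with polynomially many trajectories is $\delta\big((1+o(1))\sqrt{d/2}\big)^H$.
\end{enumerate}
The algorithm also handles stochastic rewards, with logarithmic dependence on $H$.
\end{abstract}

\section{Introduction}
When the state space is large, $Q$-learning relies on a function class $\F$ to generalize between states. Wen and Van Roy~\cite{WV} showed that this is efficient in deterministic systems if $\F$ contains the optimal $Q$-function $Q^*$: the number of suboptimal episodes is at most the Eluder dimension of $\F$. They asked what happens in the agnostic case, where $\F$ only approximates $Q^*$ up to an error $\delta$.

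The best answer we know of is due to Du, Lee, Mahajan and Wang~\cite{DLMW}. Let $\rho$ be the optimality gap and let $d=\dim_E(\F,\rho/4)$. Their algorithm finds an optimal policy after at most $18d$ explorations, provided that
\begin{equation}\label{eq:old}
\delta\le\frac{\rho}{6\sqrt{2d}}.
\end{equation}
Lower bounds for linear functions~\cite{DKWY,LSW,DLMW} show that, for polynomial sample complexity, \eqref{eq:old} can be relaxed by at most logarithmic factors.

This leaves the transition itself unexplained. The upper bound says nothing once \eqref{eq:old} fails. The lower bounds have the form $\exp(\Omega(D\delta^2/\rho^2))$ in dimension $D$, which is only a constant when $\delta$ is a constant multiple of $\rho/\sqrt D$. The upper bound also requires a gap at every state. In this paper we locate the transition exactly, determine the sample complexity beyond it, and find the price of dropping the gap assumption.

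\subsection{Our Contributions}
Our main result is the following.

\begin{theorem}[Informal]\label{thm:informal}
Consider deterministic systems with optimality gap at least $\rho$, and classes $\F$ with $\dim_E(\F,\rho/4)\le d$ and approximation error at most $\delta=K\rho/\sqrt{2d}\le\rho/4$. For large $d$, the worst-case number of trajectories needed to find an optimal policy is
\[
\begin{cases}
\Theta(d) & \text{for each fixed } K<1,\\
e^{\Theta(d)} & \text{for each fixed } K>1,\\
K^{\Theta(d)} & \text{uniformly over } K\ge2.
\end{cases}
\]
One algorithm attains all three upper bounds. The exponential lower bounds hold with two actions.
\end{theorem}

The formal statements are Theorems~\ref{thm:upper} and~\ref{thm:lower}. Condition~\eqref{eq:old} is the case $K\le1/6$, where our algorithm uses at most $d+1$ trajectories. We therefore enlarge the range with $O(d)$ trajectories by a factor of six, which is best possible. The range with any guarantee grows by a factor of order $\sqrt d$, to all $\delta<\rho/2$. This is also best possible.

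For linear functions in dimension $D$, Du et al.~\cite{DLMW} require $\delta=O\big(\rho/\sqrt{D\log(1/\rho)}\big)$. We remove the logarithm and keep their sample complexity. We also show that for $\delta=K\rho/\sqrt D$ with $1\le K\le\sqrt D/12$, it suffices to use $D^{O(K^2)}\log(4/\rho)$ trajectories, while $D^{\Omega(K)}$ are necessary (Section~\ref{sec:linear}). So for linear functions the cost grows gradually, whereas for general classes it jumps.

Our second main result assumes no gap.

\begin{theorem}[Informal]
Let $\dim_E(\F,\delta)\le d$. With $O(Hd\log d)$ trajectories one can find a policy of suboptimality at most $5\delta(1+\sqrt{d/2})^H$. For fixed $\eta>0$ and large $d$, suboptimality $\delta((1-\eta)\sqrt{d/2})^H$ requires $e^{\Omega(d)}/H$ trajectories in the worst case.
\end{theorem}

Finally, with stochastic rewards, $\widetilde O(d^2/\rho^2)$ trajectories suffice for every fixed $K<1$. The corresponding bound in~\cite{DLMW} has an additional factor $H^2$.

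\subsection{Organization}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:linear} presents the algorithm and analyzes it for linear functions. Section~\ref{sec:general} treats general classes, Section~\ref{sec:nogap} removes the gap assumption, and Section~\ref{sec:conclusion} lists what remains open. Stochastic rewards and the proofs of the lower bounds are in the appendix.

\section{Related Work}\label{sec:related}
The closest work is~\cite{DLMW}, whose algorithm combines least squares with recursive exploration of uncertain actions. We keep its key observation, that the gap makes it possible to collect exact values of $Q^*$. Our action selection is instead optimistic over the surviving functions, as in~\cite{WV,RV}. Keeping the functions that fit the data in the supremum norm is natural under misspecification, and related ideas appear in agnostic KWIK learning~\cite{SS}.

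Du, Kakade, Wang and Yang~\cite{DKWY} proved hardness of agnostic learning by hiding one reward in a binary tree with nearly orthogonal features. We use the same tree with a different, nonlinear class. Lattimore, Szepesv\'ari and Weisz~\cite{LSW} and Van Roy and Dong~\cite{VD} gave complementary upper bounds for linear bandits. The error bound in~\cite{LSW} has no logarithmic loss. It uses an optimal design over all actions, which is unavailable when states must be reached by exploration. Our linear analysis combines the determinant step used to compute such designs~\cite{Kh} with the tensor power trick of Alon~\cite{Al} and Barvinok~\cite{Ba}. Our linear lower bound uses DeVore's vectors~\cite{De}.

Weisz, Amortila and Szepesv\'ari~\cite{WAS} showed that, without a gap, linear $Q^*$ is hard to learn when the last reward is noisy. They also analyzed value iteration with a generative model, where errors grow by a factor $O(\sqrt D)$ per level. Our lower bound without a gap borrows their geometric scaling and their hidden exit action. The new points in Section~\ref{sec:nogap} are the online guarantee for general classes and the exact growth rate. Du, Yang and Wang~\cite{DYW} obtain suboptimality $O(H\delta)$ for sparse linear classes, at a cost exponential in the sparsity. With stochastic transitions, even a constant gap does not give efficient learning~\cite{WWK}. Ke, Zhang and Wang~\cite{KZW} treat deterministic dynamics under the stronger assumption that every $Q^\pi$ is realizable.

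The chains in our analysis have the same triangular shape as the sequences that define the Eluder dimension~\cite{RV} and the dissimilarity dimension~\cite{BDPS}. To our knowledge, their connection with packings of a cube is new.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. The letter $x$ usually denotes a state-action pair.

\subsection{Episodic Reinforcement Learning}
A deterministic system has a state space $\St$ split into $H$ disjoint levels, an action space $\A$, a transition function $P$, a reward function $r$ and an initial state $s_1$. A policy $\pi:\St\to\A$ generates a trajectory by $a_h=\pi(s_h)$, $r_h=r(s_h,a_h)$ and $s_{h+1}=P(s_h,a_h)$. Rewards are nonnegative and sum to at most $1$ on every trajectory. The learner knows neither $P$ nor $r$, and we count the trajectories it samples. Our lower bounds allow randomized learners.

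\subsection{$Q$-function, $V$-function and the Optimality Gap}
Set $V^*=0$ after level $H$, and define $Q^*(s,a)=r(s,a)+V^*(P(s,a))$ and $V^*(s)=\max_aQ^*(s,a)$. The \emph{suboptimality} of a policy is $V^*(s_1)$ minus its total reward. The policy is \emph{optimal} if this is zero.

\begin{definition}[Optimality Gap]
A system has gap at least $\rho\in(0,1]$ if $V^*(s)-Q^*(s,a)\in\{0\}\cup[\rho,\infty)$ for all $(s,a)$.
\end{definition}

\subsection{Function Approximation and Eluder Dimension}
\begin{definition}[Approximation Error]
A class $\F$ of real functions on $\St\times\A$ has approximation error at most $\delta$ if some $f^*\in\F$ satisfies $|f^*(x)-Q^*(x)|\le\delta$ for all $x$.
\end{definition}

Throughout, the approximation error is at most $\delta$. Except for the results of Section~\ref{sec:nogap}, the gap is at least $\rho$. As in~\cite{DLMW}, the learner is given $\F$, $\delta$ and $\rho$, and we assume that the maxima we write are attained. The \emph{linear class} of a feature map $\phi:\St\times\A\to\R^D$ with $\|\phi(x)\|\le1$ is $\{x\mapsto\theta^\top\phi(x):\|\theta\|\le1\}$.

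\begin{definition}[Eluder Dimension~\cite{RV}]
For $\epsilon>0$, a sequence $x_1,\dots,x_n$ is \emph{$\epsilon$-independent} if for each $t$ there are \emph{witnesses} $g_t,g_t'\in\F$ with
\[
\sum_{u<t}\big(g_t(x_u)-g'_t(x_u)\big)^2\le\epsilon^2
\qquad\text{and}\qquad|g_t(x_t)-g'_t(x_t)|>\epsilon .
\]
The Eluder dimension $\dim_E(\F,\epsilon)$ is the largest length of a sequence that is $\epsilon'$-independent for some $\epsilon'\ge\epsilon$.
\end{definition}

An $\epsilon$-independent sequence has no repeated point. Its subsequences are $\epsilon$-independent with the same witnesses.

\section{Algorithm for Linear Functions}\label{sec:linear}
The algorithm is the same for every class. We analyze the linear class first.

\subsection{Algorithm and High-level Intuition}
An optimistic estimate bounds $V^*(s)$ from above, and the reward actually collected from $s$ bounds it from below. If the two bounds differ by less than $\rho$, the gap forces the collected reward to equal $V^*(s)$. The algorithm finds the last level at which this test fails. All later actions were optimal, so the return from that level is an exact value of $Q^*$. Some surviving function overestimates this value by at least $\rho-\delta$ and is removed.

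\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1.} Set $\G=\F$ and repeat the following round.
\begin{enumerate}
\item For $h=1,\dots,H$, choose $(g_h,a_h)$ to maximize $g(s_h,a)$ over $(g,a)\in\G\times\A$. Play $a_h$ and observe $r_h$ and $s_{h+1}$.
\item Let $R_h=r_h+\dots+r_H$. Call level $h$ \emph{overestimated} if $g_h(s_h,a_h)+\delta\ge R_h+\rho$.
\item If no level is overestimated, return a policy that plays $a_h$ at $s_h$ for every $h$.
\item Otherwise let $h$ be the last overestimated level, and \emph{update}
\[\G\leftarrow\{f\in\G:|f(s_h,a_h)-R_h|\le\delta\}.\]
\end{enumerate}}}
\medskip

For the linear class, Step 1 solves one convex program per action at each level. The updates produce the following structure.

\begin{definition}[Chain]
An \emph{$(\alpha,\beta)$-chain} of length $n$ consists of points $x_1,\dots,x_n$, reals $y_1,\dots,y_n$ and functions $f_1,\dots,f_{n+1}\in\F$ such that, for all $1\le i<k\le n+1$,
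\[
f_i(x_i)\ge y_i+\beta+\alpha\qquad\text{and}\qquad|f_k(x_i)-y_i|\le\beta .
\]
\end{definition}

\subsection{The Analysis}
\begin{theorem}\label{thm:linear}
Let $\F$ be the linear class, let $k\ge1$ be an integer, and put $D_k=\binom{D+k-1}{k}$. Suppose $\rho\ge2\delta\big(1+(4D_k)^{1/(2k)}\big)$. Then Algorithm 1 returns an optimal policy after at most $1+11D_k\ln\big(1+4(4/\rho)^{2k}\big)$ trajectories.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:chain} below, it suffices to bound the length $n$ of a $(\rho-2\delta,\delta)$-chain. Let $\theta_i$ be a parameter of $f_i$. Put $u_i=(\theta_i-\theta_{n+1})/2$ and $\zeta=\rho/2-\delta$. Then
\[
\|u_i\|\le1,\qquad u_i^\top\phi(x_i)\ge\zeta,\qquad|u_i^\top\phi(x_j)|\le\delta\quad(j<i).
\]
Let $\mu=\zeta^{2k}/(4D_k)$. The hypothesis gives $\delta^{2k}\le\mu$. It also gives $\zeta\ge\delta$, and hence $\zeta\ge\rho/4$.

The tensors $X_i=\phi(x_i)^{\otimes k}$ and $U_i=u_i^{\otimes k}$ have norm at most $1$. They lie in the space of symmetric tensors, which we identify with $\R^{D_k}$. With $w=1/(D_k+1)$, define
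\[
\Sigma_0=0,\qquad\Sigma_i=(1-w)\Sigma_{i-1}+wX_iX_i^\top,\qquad\Lambda_i=\mu I+\Sigma_i .
\]
The weights in $\Sigma_{i-1}$ sum to at most $1$, so $U_i^\top\Lambda_{i-1}U_i\le\mu+\delta^{2k}\le2\mu$. Since $U_i^\top X_i\ge\zeta^k$, Cauchy--Schwarz gives
\[
X_i^\top\Lambda_{i-1}^{-1}X_i\ge\zeta^{2k}/(2\mu)=2D_k .
\]
Moreover $\Lambda_i\succeq(1-w)(\Lambda_{i-1}+X_iX_i^\top/D_k)$. By the matrix determinant lemma,
\[
\det\Lambda_i\ge3(1-w)^{D_k}\det\Lambda_{i-1}\ge(3/e)\det\Lambda_{i-1}.
\]
The trace of $\Sigma_n$ is at most $1$, so $\det\Lambda_n\le(\mu+1/D_k)^{D_k}$. Therefore $(3/e)^n\le(1+4\zeta^{-2k})^{D_k}$. The claim follows because $\ln(3/e)>1/11$.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $\F$ be any class. Algorithm 1 never removes $f^*$, and any policy it returns is optimal. If it makes $n$ updates, then $\F$ has a $(\rho-2\delta,\delta)$-chain of length $n$.
\end{lemma}

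\begin{proof}
Suppose $f^*\in\G$ at the start of a round. Then $V^*(s_h)\le g_h(s_h,a_h)+\delta$ for every $h$. Telescoping gives
\[
V^*(s_h)-R_h=\sum_{t=h}^H\big(V^*(s_t)-Q^*(s_t,a_t)\big),
\]
which is either $0$ or at least $\rho$. So if level $h$ is not overestimated, then $R_h=V^*(s_h)$. Taking $h=1$ shows that a returned policy is optimal.

Now let $h$ be the last overestimated level. Either $h=H$ or level $h+1$ is not overestimated. In both cases $R_h=r_h+V^*(s_{h+1})=Q^*(s_h,a_h)$, so $f^*$ survives the update.

For the $i$-th update, put $x_i=(s_h,a_h)$, $y_i=R_h$ and $f_i=g_h$. Put $f_{n+1}=f^*$. Then $f_i(x_i)\ge y_i+\rho-\delta$, and each $f_k$ with $k>i$ survived the $i$-th update. This is the required chain.
\end{proof}

For $k=1$, Theorem~\ref{thm:linear} gives $O(D\log(4/\rho))$ trajectories whenever $\rho\ge2\delta(1+2\sqrt D)$. For $k\le D$ we have $D_k\le(2eD/k)^k$, so the condition $\rho\ge12\delta\sqrt{D/k}$ suffices. If $\delta=K\rho/\sqrt D$ with $1\le K\le\sqrt D/12$, we take $k=\lceil144K^2\rceil$ and obtain $D^{O(K^2)}\log(4/\rho)$ trajectories. The next result, proved in Appendix~\ref{app:linear}, shows that the exponent must grow with $K$.

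\begin{proposition}\label{prop:linear}
Let $D\ge4$, $0<K<\sqrt D$ and $\delta=K\rho/\sqrt D$. There are a linear class in dimension $D$ and a family of systems, with $H=1$, gap $\rho$ and approximation error at most $\delta$, on which finding an optimal policy with probability $1/2$ requires at least $\frac12(D/4)^{K/4}-1$ trajectories.
\end{proposition}

\section{General Result}\label{sec:general}
\subsection{Packing Numbers}
The usual Eluder argument compares each surviving function with $f^*$. On $m$ data points their distance can be as large as $2\delta\sqrt m$, and the argument stops once this exceeds $\rho$. We instead compare the functions of a chain with one another. On $m$ earlier points they all lie in a cube of side $2\delta$, so among sufficiently many of them, two are close.

For $\alpha>0$ and $\beta\ge0$, let $C_m=C_m(\alpha,\beta)$ be the largest number of points in $[-\beta,\beta]^m$ with pairwise distances at least $\alpha$. In particular $C_0=1$.

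\subsection{Analysis}
\begin{theorem}\label{thm:upper}
Let $\delta<\rho/2$. Let $d\ge1$ be an integer such that $\dim_E(\F,\epsilon)\le d$ for some $0<\epsilon<\rho-2\delta$, and put
\[
\kappa=\frac{\delta\sqrt{2d}}{\rho-2\delta}.
\]
Then Algorithm 1 returns an optimal policy, and the number of trajectories is at most
\begin{equation}\label{eq:bounds}
\begin{cases}
d+1 & \text{if }\kappa<1/\sqrt2,\\
(d+1)/(1-\kappa^2) & \text{if }\kappa<1,\\
d(\ln d+3) & \text{if }\kappa\le1,\\
(2+\sqrt2\,\kappa)^d & \text{for every }\kappa.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Every round except the last makes an update. Apply Lemma~\ref{lem:chain}, and then the next two lemmas with $\alpha=\rho-2\delta$ and $\beta=\delta$.
\end{proof}

\begin{lemma}\label{lem:extract}
If $\dim_E(\F,\epsilon)\le d$ for some $0<\epsilon<\alpha$, then the length $n$ of every $(\alpha,\beta)$-chain satisfies $n+1\le C_0+\dots+C_d$.
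\end{lemma}

\begin{proof}
Suppose $n\ge C_0+\dots+C_d$. We choose indices $0=i_0<i_1<\dots<i_{d+1}\le n$ with $i_{m+1}\le i_m+C_m$.

Assume $i_0,\dots,i_m$ have been chosen, where $m\le d$. Then $i_m+C_m+1\le n+1$. For $k=i_m+1,\dots,i_m+C_m+1$, the vector
\[
z_k=\big(f_k(x_{i_1})-y_{i_1},\ \dots,\ f_k(x_{i_m})-y_{i_m}\big)
\]
lies in $[-\beta,\beta]^m$. There are $C_m+1$ such indices, so two of them, $i<k$, satisfy $\|z_i-z_k\|<\alpha$. Set $i_{m+1}=i$. The functions $f_i$ and $f_k$ are at distance less than $\alpha$ on $x_{i_1},\dots,x_{i_m}$, while $f_i(x_i)-f_k(x_i)\ge\alpha$.

Let $\epsilon'$ be the maximum of $\epsilon$ and the $d+1$ distances found in this way. Then $\epsilon\le\epsilon'<\alpha$, and $x_{i_1},\dots,x_{i_{d+1}}$ is $\epsilon'$-independent. This contradicts $\dim_E(\F,\epsilon)\le d$.
\end{proof}

\begin{lemma}\label{lem:pack}
With $\kappa=\beta\sqrt{2d}/\alpha$, the sum $C_0+\dots+C_d$ satisfies each bound in~\eqref{eq:bounds}.
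\end{lemma}

\begin{proof}
For $m\le d$, the cube has diameter at most $\sqrt2\kappa\alpha$. Cut each side into $q=\lfloor\sqrt2\kappa\rfloor+1$ equal parts. Each subcube has diameter less than $\alpha$, so $C_m\le q^m$. If $\kappa<1/\sqrt2$ then $q=1$, which gives the first bound. In general $\sum_{m\le d}q^m\le(q+1)^d$, which gives the fourth.

Next we use Plotkin's averaging argument~\cite{Pl}. For a packing $z_1,\dots,z_C$ of $[-\beta,\beta]^m$,
\[
\binom C2\alpha^2\le\sum_{i<k}\|z_i-z_k\|^2=C\sum_i\|z_i\|^2-\Big\|\sum_iz_i\Big\|^2\le C^2m\beta^2 .
\]
Hence $1-1/C_m\le\kappa^2m/d$, which gives the second bound.

If $\kappa\le1$, the same inequality gives $\sum_{m<d}C_m\le\sum_{m<d}d/(d-m)\le d(\ln d+1)$. Also, every point of $[-\beta,\beta]^d$ has squared norm at most $\alpha^2/2$. So two such points at distance at least $\alpha$ are nonzero and have nonpositive inner product. There are at most $2d$ nonzero vectors in $\R^d$ with pairwise nonpositive inner products~\cite{Ra}. Thus $C_d\le2d$, which gives the third bound.
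\end{proof}

\begin{remark}
The proof does not use that $s_1$ is fixed. If an adversary chooses each initial state, as in~\cite{WV}, continue at Step 3 instead of returning. The number of suboptimal episodes is then less than the bound in~\eqref{eq:bounds}.
\end{remark}

\subsection{A Matching Lower Bound}
For an integer $d\ge1$ and a real $\lambda$, we consider two cases, each of which defines a number $B$:
\begin{equation}\label{eq:cases}
\begin{aligned}
&\text{(a)}\quad\lambda\ge1+\eta\text{ with }0<\eta\le1/2, && B=\exp(\eta^3d/4000);\\
&\text{(b)}\quad\lambda>5, && B=(\lambda/5)^{d/300}.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:lower}
Let $0<\delta\le\rho/4$ and $\lambda=\delta\sqrt{2d}/(\rho+2\delta)$. Suppose one case of~\eqref{eq:cases} holds, with $B\ge4$. Then there are a finite class $\F$ and a family of deterministic systems such that:
\begin{enumerate}
\item $\dim_E(\F,\epsilon)\le d$ for every $\epsilon>0$;
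\item each system has two actions, horizon at most $\log_2B$, gap $\rho$ and approximation error at most $\delta$;
\item finding an optimal policy with probability $1/2$ on every system requires at least $B/8-1$ trajectories.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:general}. The class consists of the optimal $Q$-functions of the family, each perturbed by independent noise. The noise separates the functions from one another, which makes the Eluder dimension small. It does not appear in the rewards, so it gives the learner no information.

Theorem~\ref{thm:informal} now follows. Since $\delta\le\rho/4$, we may take $\epsilon=\rho/4$ in Theorem~\ref{thm:upper}, and we have $2K/3\le\lambda\le\kappa\le2K$. For fixed $K$, both $\kappa$ and $\lambda$ tend to $K$ as $d\to\infty$. For $K\ge2$, use case (a) with $\eta=1/3$ when $\lambda\le25$, and case (b) otherwise. The bound $\Omega(d)$ holds already for $\delta=0$, by hiding one reward among $d$ actions (Lemma~\ref{lem:guess}).

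\begin{remark}
The condition $\delta<\rho/2$ cannot be relaxed. In the binary trees of Appendix~\ref{app:general}, the single constant function $\rho/2$ has approximation error $\rho/2$ and Eluder dimension $0$. Yet $2^{H-1}-1$ trajectories are needed.
\end{remark}

\section{Result without an Optimality Gap}\label{sec:nogap}
Without a gap, a return only confines $Q^*$ to an interval. Put $\gamma=1+\sqrt{d/2}$, and define
\[
\tau_{H+1}=0,\qquad\tau_h=\gamma(2\delta+\tau_{h+1}).
\]
We change two steps of Algorithm 1. In Step 2, level $h$ is overestimated if $g_h(s_h,a_h)+\delta\ge R_h+\tau_h$. In Step 4, we keep the functions with $R_h-\delta\le f(s_h,a_h)\le R_h+\tau_{h+1}+\delta$.

\begin{theorem}\label{thm:nogap}
Let $\delta>0$, $d\ge1$ and $\dim_E(\F,\delta)\le d$. The modified algorithm uses at most $Hd(\ln d+3)$ trajectories and returns a policy of suboptimality less than $\tau_1\le5\delta(1+\sqrt{d/2})^H$.
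\end{theorem}

\begin{proof}
While $f^*\in\G$, every level $h$ that is not overestimated satisfies $0\le V^*(s_h)-R_h<\tau_h$. At the last overestimated level we therefore have $R_h\le Q^*(s_h,a_h)\le R_h+\tau_{h+1}$, so $f^*$ survives. A returned policy has suboptimality less than
\[
\tau_1=2\delta(\gamma+\dots+\gamma^H)\le2\delta\gamma^H(1+\sqrt{2/d})\le5\delta\gamma^H .
\]

Fix $h$ and consider only the updates made at level $h$. Put $\beta=\delta+\tau_{h+1}/2$, so that $\tau_h=2\gamma\beta$. Define $x_i$ and $f_i$ as in Lemma~\ref{lem:chain}, and let $y_i=R_h+\tau_{h+1}/2$. These form an $(\alpha,\beta)$-chain with
\[
\alpha=\tau_h-2\beta=\beta\sqrt{2d}>\delta .
\]
By Lemmas~\ref{lem:extract} and~\ref{lem:pack} with $\kappa=1$, there are at most $d(\ln d+3)-1$ such updates. Sum over $h$ and add the last round.
\end{proof}

The factor $\sqrt{d/2}$ per level is asymptotically exact. The following theorem is proved in Appendix~\ref{app:nogap}.

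\begin{theorem}\label{thm:nogaplower}
Let $0<\eta\le1/2$ and $\delta>0$, and put
\[
L=\frac{\sqrt{d/2}}{1+\eta},\qquad\Delta=2\delta(L-1)^H,\qquad N=\lfloor\exp(\eta^3d/4000)\rfloor .
\]
Suppose $L\ge4$ and $\Delta\le1/2$. There are a class $\F$ with $\dim_E(\F,\epsilon)\le d$ for all $\epsilon>0$, and a family of deterministic systems with horizon $H$, $N$ actions and approximation error at most $\delta$, on which achieving suboptimality less than $\Delta$ with probability $1/2$ requires at least $(N-2)/(2H)$ trajectories.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}
The sample complexity of agnostic $Q$-learning in deterministic systems jumps from linear to exponential in the Eluder dimension at $\delta=\rho/\sqrt{2d}$. Without a gap, the error of an efficient learner grows by a factor $\sqrt{d/2}$ per level in the worst case. Three questions remain. Above the threshold, our bounds match only up to the constant in the exponent. For linear functions, our exponents $\Omega(K)$ and $O(K^2)$ differ. Finally, Theorem~\ref{thm:nogaplower} uses many actions, and a smaller error may be attainable with two.

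\appendix

\section{Extension to Stochastic Rewards}
Suppose the transitions are deterministic and the rewards are random, nonnegative, and sum to at most $1$ almost surely. Define $Q^*$ from the mean rewards.

\begin{theorem}
Let $d\ge1$, $\dim_E(\F,\rho/4)\le d$ and $\eta,p\in(0,1)$. Suppose $\delta\le(1-\eta)\delta_0$, where $\delta_0=\rho/(\sqrt{2d}+2)$. Then an optimal policy can be found with probability at least $1-p$ using
\[
O\Big(\frac{d^2}{\eta^3\rho^2}\ln\frac{2dH}{\eta p}\Big)
\]
trajectories.
\end{theorem}

\begin{proof}
Put $\xi=\eta\delta_0/2$ and $J=\lceil2(d+1)/\eta\rceil$. Run Algorithm 1 for at most $J$ rounds, with $\delta'=\delta+\xi$ in place of $\delta$. In each round, play the chosen action sequence $\lceil\ln(2JH/p)/(2\xi^2)\rceil$ times, and replace $R_h$ by its empirical mean $\hat R_h$. By Hoeffding's inequality and a union bound, with probability at least $1-p$ every $\hat R_h$ is within $\xi$ of its mean $\bar R_h$. Assume this event holds.

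While $f^*\in\G$, a level that is not overestimated satisfies
\[
V^*(s_h)\le g_h(s_h,a_h)+\delta<\hat R_h+\rho-\xi\le\bar R_h+\rho,
\]
so $\bar R_h=V^*(s_h)$. Thus a returned policy is optimal. At the last overestimated level, $\bar R_h=Q^*(s_h,a_h)$. Hence $|f^*(s_h,a_h)-\hat R_h|\le\delta'$, and $f^*$ survives.

The updates form a $(\rho-2\delta',\delta')$-chain. We have $\rho-2\delta'\ge\delta_0\sqrt{2d}>\rho/4$, so its parameter $\kappa$ is at most $\delta'/\delta_0\le1-\eta/2$. By Lemmas~\ref{lem:extract} and~\ref{lem:pack}, the algorithm returns within $(d+1)/(1-\kappa^2)\le J$ rounds.
\end{proof}

\section{Proofs for Section~\ref{sec:linear}}\label{app:linear}
All our lower bounds end with the following standard guessing argument.

\begin{lemma}\label{lem:guess}
Let $\M_0,\M_1,\dots,\M_N$ be systems for which the learner receives the same input. Suppose each action sequence produces the same observations in $\M_j$ as in $\M_0$, for all but at most $\ell$ indices $j\in[N]$. Suppose also that each policy is a correct output for at most one $j\in[N]$. If a learner uses at most $T$ trajectories and is correct with probability at least $1/2$ on each of $\M_1,\dots,\M_N$, then $T\ell+1\ge N/2$.
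\end{lemma}

\begin{proof}
Fix the learner's random bits and run it on $\M_0$ for at most $T$ trajectories. For all but $T\ell$ indices $j$, the run on $\M_j$ is identical, and its output is correct for at most one of these. So the learner is correct for at most $T\ell+1$ indices. Now average over the random bits.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
By Bertrand's postulate there is a prime $q\in[\sqrt D/2,\sqrt D]$. Put $k=\lfloor K/2\rfloor<q$. The actions are the $N=q^{k+1}\ge(D/4)^{K/4}$ polynomials of degree at most $k$ over $\mathbb F_q$.

Following~\cite{De}, let $\phi(a)\in\R^{q^2}\subseteq\R^D$ be $q^{-1/2}$ times the indicator of the graph of $a$. These are unit vectors. Distinct polynomials agree at no more than $k$ points, so distinct vectors have inner product in $[0,k/q]$.

In $\M_j$, action $j$ has reward $\rho$ and all other actions have reward $0$. The parameter $\theta=\rho\phi(j)$ has error at most $\rho k/q\le\delta$. Apply Lemma~\ref{lem:guess} with $\ell=1$ and zero rewards in $\M_0$.
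\end{proof}

\section{Proofs for Section~\ref{sec:general}}\label{app:general}
To bound the Eluder dimension of a random class, we need the events that witness pairs are close to behave independently. This holds when the pairs form a forest. The first lemma finds a large forest.

\begin{lemma}\label{lem:forest}
Let $x_1,\dots,x_r$ be $\epsilon$-independent, with witnesses $g_t,g_t'$. The graph with edges $e_t=\{g_t,g'_t\}$ contains a forest with at least $r/23$ edges.
\end{lemma}

\begin{proof}
The edges are distinct, because the ends of $e_u$ differ by more than $\epsilon$ at $x_u$ and the ends of later edges do not. Let $n$ be the number of edges in a maximal forest.

We use two facts about the effective resistance $R$ between vertices $v,v'$ of a connected graph~\cite[Chapters 2 and 4]{LP}. By Kirchhoff's formula, adding the edge $vv'$ multiplies the number of spanning trees by $1+R$. By Dirichlet's principle, every real function $z$ on the vertices satisfies
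\[
(z(v)-z(v'))^2\le R\sum_{\text{edges }ww'}(z(w)-z(w'))^2 .
\]

Put $E_u=\sum_{t>u}(g_t(x_u)-g'_t(x_u))^2$. Independence gives $\sum_uE_u\le r\epsilon^2$. So at least $r/2$ indices $u$ have $E_u\le2\epsilon^2$.

Insert the edges in the order $e_r,\dots,e_1$, and track the number of maximal forests, which starts at $1$. Exactly $n$ insertions join two components, and these leave the number unchanged. Any other insertion $e_u$ multiplies it by $1+R$. Dirichlet's principle with $z(g)=g(x_u)$ gives $\epsilon^2<RE_u$, so $R>1/2$ whenever $E_u\le2\epsilon^2$. Hence
\[
(3/2)^{r/2-n}\le\binom rn\le(er/n)^n .
\]
For $y=r/n$, this says $(y/2-1)\ln(3/2)\le1+\ln y$, which fails for all $y\ge23$.
\end{proof}

Call a sequence \emph{admissible} in case (a) of~\eqref{eq:cases} if no point occurs more than three times. Call it admissible in case (b) if its points are distinct.

\begin{lemma}\label{lem:table}
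Assume one case of~\eqref{eq:cases} and put $L=\sqrt{d/2}/\lambda$. Let $X$ be a set with $|X|\le B$, and let $N\le B$. There are $m\in[d]$ and a table $b:X\times[N]\to[0,1]$, with values in $\{0,1\}$ in case (a), such that the following holds. For every admissible sequence $x_1,\dots,x_m$, the pairs $\{j,k\}$ satisfying
\begin{equation}\label{eq:close}
\sum_{u=1}^m\big(b(x_u,j)-b(x_u,k)\big)^2<L^2
\end{equation}
contain no forest with at least $(d+1-m)/23$ edges.
\end{lemma}

\begin{proof}
Draw the entries independently and uniformly, from $\{0,1\}$ in case (a) and from $[0,1]$ in case (b). We choose $m$ below. Put $t=\lceil(d+1-m)/23\rceil\le d$. Let $p$ bound the probability of~\eqref{eq:close} conditional on the column $b(\cdot,k)$, for all admissible sequences and all $j\ne k$.

Fix an admissible sequence and a forest with $t$ edges. Root each tree, and reveal the column of each parent before those of its children. This shows that all $t$ edges satisfy~\eqref{eq:close} with probability at most $p^t$. There are at most $B^mB^{2t}\le B^{3d}$ choices of sequence and forest. It remains to check that $B^{3d}p^t<1$.

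\emph{Case (a).} Take $m=\lceil(1-\eta/2)d\rceil$, so that $t\ge\eta d/46$. Since $(1+\eta)^{-2}\le1-\eta$ for $\eta\le1/2$, we have $L^2\le(1-\eta)d/2\le m/2-\eta d/4$. Given column $k$, the sum in~\eqref{eq:close} is a weighted sum of independent fair bits. The weights are at most $3$ and add up to $m$, so their squares add up to at most $3d$. By Hoeffding's inequality we may take
\[
p=\exp\Big(-\frac{2(\eta d/4)^2}{3d}\Big)=\exp(-\eta^2d/24).
\]
Then $B^{3d}p^t\le\exp\big(\eta^3d^2(\tfrac3{4000}-\tfrac1{1104})\big)<1$.

\emph{Case (b).} Take $m=\lceil d/2\rceil$, so that $t\ge d/46$. The conditional probability is at most the volume of a ball of radius $L$ in $\R^m$. This volume is at most
\[
(2\pi eL^2/m)^{m/2}\le(5/\lambda)^m\le(5/\lambda)^{d/2}=:p .
\]
Then $B^{3d}p^t\le(\lambda/5)^{d^2/100-d^2/92}<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The systems.} Let $N=2^H$ be the largest power of two with $2N\le B$, so that $N>B/4$. The states form a complete binary tree with $H$ levels. The set $X$ of state-action pairs has $2N-2$ elements, of which $N$ are at the last level. In $\M_j$, the $j$-th pair of the last level has reward $\rho$ and all other rewards are $0$.

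The optimal $Q$-function $Q_j^*$ equals $\rho$ on the path to that pair and $0$ elsewhere, so the gap is $\rho$. Lemma~\ref{lem:guess}, with $\ell=1$ and zero rewards in $\M_0$, gives $T\ge N/2-1\ge B/8-1$.

\emph{The class.} Take $m$ and $b$ from Lemma~\ref{lem:table}. Here $L=(\rho+2\delta)/(2\delta)$. Let $\F=\{f_1,\dots,f_N\}$, where
\[
f_j(x)=Q_j^*(x)+\delta\big(2b(x,j)-1\big).
\]
The approximation error is at most $\delta$. For all $x,j,k$,
\begin{equation}\label{eq:dominate}
2\delta\,|b(x,j)-b(x,k)|\le|f_j(x)-f_k(x)|\le2\delta L .
\end{equation}
The first inequality is an equality when $Q_j^*(x)=Q_k^*(x)$. Otherwise it holds because the middle term is at least $\rho-2\delta\ge2\delta$.

\emph{The dimension.} Suppose $x_1,\dots,x_{d+1}$ is $\epsilon$-independent for some $\epsilon>0$. Its points are distinct, so $x_1,\dots,x_m$ is admissible. By~\eqref{eq:dominate}, $\epsilon<2\delta L$. The witnesses $f_j,f_k$ of any $x_t$ with $t>m$ therefore satisfy
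\[
\sum_{u\le m}\big(b(x_u,j)-b(x_u,k)\big)^2\le\frac{\epsilon^2}{4\delta^2}<L^2 .
\]
By Lemma~\ref{lem:forest} applied to $x_{m+1},\dots,x_{d+1}$, these pairs contain a forest with at least $(d+1-m)/23$ edges. This contradicts Lemma~\ref{lem:table}.
\end{proof}

\section{Proof of Theorem~\ref{thm:nogaplower}}\label{app:nogap}
Take $m$ and $b:[N]\times[N]\to\{0,1\}$ from case (a) of Lemma~\ref{lem:table}, with $\lambda=1+\eta$. Extend the table by $b(0,\cdot)=0$. Define
\[
\sigma_h=2\delta(L-1)^{H+1-h}\quad(h\le H+1),\qquad c_{H+1}=-\delta,\qquad c_h=c_{h+1}+L\sigma_{h+1}.
\]
Then $\sigma_1=\Delta$, and $c_h=c_{h+1}+\sigma_{h+1}+\sigma_h>0$ for $h\le H$.

\paragraph{The systems.} The action set is $[N]$. The initial state is $(1,0)$. Each level $h\ge2$ has states $(h,i)$ for $i\in[N]$, and one exit state. An exit state gives no reward and leads only to the next exit state. In $\M_j$, action $a$ at $(h,i)$ earns
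\[
\sigma_hb(i,a)+c_h\mathbf 1\{a=j\}.
\]
For $h<H$, it leads to the exit state if $a=j$, and to $(h+1,a)$ otherwise.

We show by backward induction that $V^*(h,i)=\sigma_hb(i,j)+c_h$. Action $j$ attains this value. For $a\ne j$ and $h=H$, we have $Q^*((H,i),a)=\sigma_Hb(i,a)\le c_H$. For $a\ne j$ and $h<H$,
\[
Q^*((h,i),a)=\sigma_hb(i,a)+\sigma_{h+1}b(a,j)+c_{h+1}\le c_h .
\]
This completes the induction.

Rewards are nonnegative, and the largest total reward is $c_1\le\Delta L/(L-2)\le1$. At the initial state, every $a\ne j$ has value at most $\sigma_2+c_2=c_1-\Delta$. So a policy of suboptimality less than $\Delta$ must begin with $j$.

Let $\M_0$ be defined in the same way, with no action equal to $j$. An action sequence that avoids $j$ gives the same observations in $\M_j$ and $\M_0$. Lemma~\ref{lem:guess} with $\ell=H$ gives $T\ge(N-2)/(2H)$.

\paragraph{The class.} Put $w_j(j)=L$, and $w_j(a)=b(a,j)$ for $a\ne j$. Let $\F=\{f_1,\dots,f_N\}$, where $f_j=0$ at exit states and
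\[
f_j((h,i),a)=\sigma_hb(i,a)+c_{h+1}+\sigma_{h+1}w_j(a).
\]
This equals the optimal $Q$-function of $\M_j$, except when $h=H$ and $a\ne j$. There the error is $-\delta+2\delta b(a,j)=\pm\delta$.

\paragraph{The dimension.} Suppose $x_1,\dots,x_{d+1}$ is $\epsilon$-independent, with witnesses $f_{j_t},f_{k_t}$. All functions agree at exit states, so each $x_t$ has the form $((h_t,i_t),a_t)$. With $\omega_t=\sigma_{h_t+1}$,
\[
f_j(x_t)-f_k(x_t)=\omega_t\big(w_j(a_t)-w_k(a_t)\big)\qquad\text{for all }j,k .
\]
Let $\nu_t=|w_{j_t}(a_t)-w_{k_t}(a_t)|$. Then $\nu_t\in\{1,L-1,L\}$ and $\omega_t\nu_t>\epsilon$. In particular $\omega_t>\epsilon/L$.

If $u<t$ and $a_u=a_t$, then $\omega_u\nu_t\le\epsilon<\omega_u\nu_u$, so $\nu_t<\nu_u$. Hence no action occurs more than three times, and $a_1,\dots,a_m$ is admissible.

Since $L-1\ge1$, we have $|b(a,j)-b(a,k)|\le|w_j(a)-w_k(a)|$ for all $a,j,k$. So for every $t>m$,
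\[
\sum_{u\le m}\big(b(a_u,j_t)-b(a_u,k_t)\big)^2\le\frac{\epsilon^2}{\min_u\omega_u^2}<L^2 .
\]
By Lemma~\ref{lem:forest}, the pairs $\{j_t,k_t\}$ with $t>m$ contain a forest with at least $(d+1-m)/23$ edges. This contradicts Lemma~\ref{lem:table}. Hence $\dim_E(\F,\epsilon)\le d$ for every $\epsilon>0$. \qed

\end{document}
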